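# Regularity Beyond Stationarity for Elliptic MPECs with Upper-Level Control Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The stationarity systems for optimal control of the obstacle problem place the adjoint state in $H^1_0$ and prescribe its sign at best up to a set of capacity zero. We show that local optimality gives more for the part of the control that pushes the state away from the obstacle. We treat the tracking problem for the Laplacian with bounded measurable data and control bounds $a\le u\le b$. The functions $a^+$ and $b$ are continuous, $b>a^+$, and $b$ is large enough to lift the state off the obstacle.

If $a\le 0$, the positive part of the adjoint state lies in $H^s_{\rm loc}$ for all $s<4/3$ in every dimension $n\ge2$. For $n=2,3$ it is also locally Hölder continuous with exponent $(4-n)/4$. If moreover the adjoint state is nonnegative, as happens when the target lies above the optimal state, these exponents become $3/2$ and $(4-n)/3$, and both are optimal. For constant bounds $0=a<b$, the optimal control itself has this regularity.

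For $2\le n\le4$ we also obtain a sign condition at every contact point. It is not implied by strong stationarity, and it can fail for $n\ge5$. The negative part of an optimal control can be discontinuous and need not lie in $H^s_{\rm loc}$ for any $s>1$.

## 1 Introduction

Hintermüller, Mordukhovich and Surowiec [10] compared three ways of deriving optimality conditions for mathematical programs with equilibrium constraints (MPECs) governed by the obstacle problem and subject to control bounds. Regularity is a recurring theme of that comparison. The adjoint state lies in $H^1_0$, the optimal control inherits this property when no bounds are present, and the remaining multiplier is a measure [10, Remark 3.7, Propositions 4.2 and 5.2]. Low regularity is also named there as the reason why more selective conditions are hard to reach.

Two questions arise. Is an optimal solution more regular than its stationarity system shows? Does it satisfy conditions that even the strongest of these systems misses? We answer both affirmatively for the positive part of the adjoint state.

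We work with the model of [10, Section 5] for the Laplacian:

$$
\begin{aligned}
\min\ & J(u,y):=\tfrac12\|y-y_d\|_2^2+\tfrac\alpha2\|u\|_2^2\quad\text{over }(u,y)\in L^2(\Omega)\times H_0^1(\Omega)\\
\text{s.t. }& a\le u\le b,\qquad -\Delta y=u+f+\xi,\quad y\ge0,\quad \xi\ge0,\quad \xi y=0 .
\end{aligned}\tag{1}
$$

Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded Lipschitz domain, $\alpha>0$, and $f,y_d,a\in L^\infty(\Omega)$. An obstacle $\psi\in H^1_0(\Omega)$ with $\Delta\psi\in L^\infty(\Omega)$ reduces to this form by translation. Writing $t^\pm:=\max\{\pm t,0\}$, we assume throughout that

$$
a^+,\,b\in C(\overline\Omega),\qquad b>a^+\ \text{on }\overline\Omega,\qquad \operatorname{ess\,inf}\,(b+f)>0. \tag{2}
$$

The last condition says that the largest admissible control overcomes the load $f$. A bounded local minimizer of the problem without control bounds is covered by taking $-a$ and $b$ to be large constants. No assumption is made on the contact set.

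We denote the set of admissible controls by $U_{ad}$, the solution map of the lower-level problem by $S$, and the $L^q$-norm by $\|\cdot\|_q$. Local optimality refers to the $L^2$-norm of the control. When the center of a ball $B_R$ is understood, $[v]_R$ is the mean of $v$ over $B_R$. Functions in $H_0^1(\Omega)$ are extended by zero. For a feasible triple $(\bar u,\bar y,\bar\xi)$ we put

$$
\mathcal A:=\{x\in\Omega:\bar y(x)=0\},\qquad \mathcal I:=\Omega\setminus\mathcal A,\qquad g:=y_d-\bar y .
$$

Our signs are those of [10, Theorem 5.1].

**Definition 1.1 (Adjoint States and S-Stationarity).** A function $\bar p\in H_0^1(\Omega)\cap L^\infty(\Omega)$ is an *adjoint state* for $\bar u$ if

$$\bar u=\min\{b,\max\{a,\bar p/\alpha\}\}\quad\text{a.e. in }\Omega,\tag{3}$$

$$\bar\xi\,\bar p=0\quad\text{a.e. in }\Omega,\tag{4}$$

$$-\Delta\bar p=g\quad\text{in }\mathcal I,\tag{5}$$

$$-\Delta\bar p^\pm\le\pm g\,1_{\{\pm\bar p>0\}}\quad\text{in }\mathcal D'(\mathbb R^n).\tag{6}$$

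Put $\bar r:=g+\Delta\bar p\in H^{-1}(\Omega)$. The point is *S-stationary* (strongly stationary) if two further conditions hold:

- $\bar p\le0$ quasi-everywhere (q.e.) on $\mathcal A$;
- $\langle\bar r,\varphi\rangle\le0$ for all $\varphi\in H_0^1(\Omega)$ with $\varphi\ge0$ q.e. on $\mathcal A$ and $\langle\bar\xi,\varphi\rangle=0$.

Conditions (3)–(6) are a form of C-stationarity, with (6) expressing that $\bar p$ and $\bar r$ have the same sign. We shall see that every point is a Lebesgue point of $\bar p$, so the next definition makes sense.

**Definition 1.2 (Pointwise Stationarity).** An adjoint state satisfies the *pointwise stationarity condition* if $\bar p(x)\le\alpha a^+(x)$ for every $x\in\mathcal A$.

Let $\bar u$ be locally optimal and let $\bar p$ be any adjoint state. We prove that the pointwise condition holds for $2\le n\le4$ (Theorem 4.2). For $a\le0$ we obtain the following regularity (Theorems 3.1 and 5.1).

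| Hypothesis | $\bar p^+\in H^s_{\rm loc}(\Omega)$, $n\ge2$ | $\bar p^+\in C^{0,\theta}_{\rm loc}(\Omega)$, $n=2,3$ |
|---|---|---|
| $a\le0$ | $s<4/3$ | $\theta=(4-n)/4$ |
| $a\le0$ and $\bar p\ge0$ | $s<3/2$ | $\theta=(4-n)/3$ |

By (6), the second row applies whenever $a\le0$ and $y_d\ge\bar y$, for instance if $y_d\ge S(b)$. Its exponents cannot be increased (Theorem 6.3). We do not know the best exponents in the first row.

S-stationarity and the $H_0^1$-regularity of optimal controls go back to Mignot and Puel [12]. Wachsmuth [18] proved S-stationarity under sign conditions on the control bounds. For the other stationarity systems and their approximation, see [1, 9, 15]. Finite element estimates such as [11] work with $H^1$-regularity of the control. To our knowledge, neither a gain of derivatives nor continuity in three dimensions was known without assumptions on the contact set.

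The closest earlier observation is due to Christof and Wachsmuth [7]. They showed by example that a contact set of capacity zero can prevent an S-stationary point from being optimal. Theorem 4.2 turns this phenomenon into a necessary condition, and Example 6.2 identifies its critical dimension.

The mechanism is as follows. A contact force created where $\bar p>0$ lowers the objective, because the obstacle then does work for which the control would have to pay. At a minimizer this gain cannot exceed the quadratic cost of the variation that creates the contact, and a rough $\bar p^+$ would make the gain too large.

Deriving regularity from such comparisons is a principle of the Alt–Caffarelli theory [2]; see [8] for a fourth-order version. Fractional differentiability was derived from minimality, in another setting, by Savaré [13]. We also use Caffarelli's nondegeneracy argument [5] and the almost monotonicity formula of Caffarelli, Jerison and Kenig [6].

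Section 2 collects the properties of adjoint states and constructs the comparison controls. Section 3 uses a global variation to prove Sobolev regularity. Sections 4 and 5 use local variations to prove pointwise stationarity and Hölder continuity. Section 6 contains the examples, and Section 7 compares the results with the classical systems.

## 2 Preliminaries and Comparison Controls

We use standard facts on obstacle problems; see [5, 16]. The map $S$ is increasing and Lipschitz continuous from $L^2(\Omega)$ to $H_0^1(\Omega)$. For $u\in U_{ad}$ and $y=S(u)$ we have $0\le\xi\le(u+f)^-$. Hence $\Delta y$ is bounded, and $y\in C(\overline\Omega)\cap W^{2,q}_{\rm loc}(\Omega)$ for all $q<\infty$. Harnack's inequality gives

$$
\bar y(x)\le C|x-x_0|^2\qquad\text{if }x_0\in\mathcal A\text{ and }B_{2|x-x_0|}(x_0)\subset\Omega. \tag{7}
$$

The next result follows from the classical penalization argument [3, 15]. We include the steps that give the form (3)–(6).

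**Proposition 2.1 (Existence of Adjoint States).** *Every locally optimal control has an adjoint state.*

*Proof.* Replace the lower-level problem by $-\Delta y=u+f+(ky^-)^2$. Add $\frac12\|u-\bar u\|_2^2$ to the objective, and minimize over the admissible controls in a small closed ball around $\bar u$.

For minimizers $(u_k,y_k)$, the maximum principle gives $y_k^-\le C/k$, so $\xi_k:=(ky_k^-)^2$ is bounded. As usual, $u_k\to\bar u$ in $L^2$, $y_k\to\bar y$ locally uniformly and boundedly, and $\xi_k\rightharpoonup^*\bar\xi$ in $L^\infty$. For large $k$,

$$
(\alpha u_k+u_k-\bar u-p_k,\,v-u_k)\ge0\quad\forall v\in U_{ad},\qquad -\Delta p_k+m_kp_k=g_k ,
$$

where $m_k:=2k^2y_k^-$ and $g_k:=y_d-y_k$. The functions $p_k$ are bounded in $H_0^1\cap L^\infty$, and $\int m_k|p_k|\le\|g_k\|_1$.

Let $\bar p$ be a weak limit point. Then (3) holds. Since $\xi_k\le Cm_k/k$, we have $\int\xi_k|p_k|\to0$, which gives (4). On compact subsets of $\mathcal I$ the functions $m_k$ eventually vanish, which gives (5).

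Kato's inequality yields $-\Delta p_k^+\le g_k1_{\{p_k>0\}}$. In the limit, $-\Delta\bar p^+\le g\chi$ in $\Omega$, with $0\le\chi\le1$ and $\chi=1$ on $\{\bar p>0\}$. Test this inequality with $\varphi\min\{j\bar p^+,1\}$, where $0\le\varphi\in C_c^\infty(\mathbb R^n)$, and let $j\to\infty$. This gives (6) for $\bar p^+$. The argument for $\bar p^-$ is the same. ∎

From here through Section 5, $\bar u$ is locally optimal and $\bar p$ is an adjoint state. Constants may depend on the data, on $\bar u$ and on $\bar p$.

By (6), the functions $\bar p^\pm$ become subharmonic after a multiple of $|x|^2$ is added. We use their upper semicontinuous representatives, which at each point equal the limit of their means. Hence every point is a Lebesgue point of $\bar p^+$, $\bar p^-$ and $\bar p$, and

$$
\sup_{B_{R/2}}\bar p^\pm\le C[\bar p^\pm]_R+CR^2. \tag{8}
$$

The maximum principle gives $|\bar p|\le\|g\|_\infty(-\Delta)^{-1}1$, so $\bar p$ tends to zero at $\partial\Omega$. Moreover, $\Delta\bar p^\pm$ are finite measures. Thus $\bar r$ is a finite measure, and by (5) it is concentrated on $\mathcal A$.

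For any feasible triple $(v,z,\zeta)$, test $g=-\Delta\bar p+\bar r$ with $z-\bar y$ and use (4). This gives the exact expansion

$$
\begin{aligned}
J(v,z)-J(\bar u,\bar y)={}&(\alpha\bar u-\bar p,\,v-\bar u)-\int\zeta\bar p-\langle\bar r,z-\bar y\rangle\\
&+\tfrac\alpha2\|v-\bar u\|_2^2+\tfrac12\|z-\bar y\|_2^2 .
\end{aligned}\tag{9}
$$

**Lemma 2.2 (Separation of the Two Signs).** *There is a constant $C_1$ such that every ball $B_R\subset\mathbb R^n$ satisfies*

$$
\sup_{B_R}\bar p^+\cdot\sup_{B_R}\bar p^-\le C_1R^2. \tag{10}
$$

*Proof.* We use the theorem of [6], which is proved without continuity assumptions in [17]. It states that if $v_1,v_2\in H^1(B_2)$ are nonnegative, $v_1v_2=0$ and $\Delta v_i\ge-1$, then for $R<1$,

$$
\prod_{i=1}^2\frac1{R^2}\int_{B_R}\frac{|\nabla v_i|^2}{|x|^{n-2}}\le C\Big(1+\sum_{i=1}^2\|v_i\|^2_{L^2(B_2)}\Big)^2 .
$$

Consequently $[|\nabla\bar p^+|^2]_R\,[|\nabla\bar p^-|^2]_R\le C$ for $R<1$.

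Denote the left side of (10) by $\Pi(R)$, and fix a small $\vartheta>0$. Suppose that both sets $\{\pm\bar p>0\}$ fill at least the fraction $\vartheta$ of $B_R$. Then each of $\bar p^\pm$ vanishes on such a fraction, and Poincaré's inequality with (8) gives $\Pi(R/2)\le CR^2$. Otherwise (8) gives $\Pi(R/2)\le C\vartheta\,\Pi(R)+CR^2$.

For a suitable $\vartheta$, both cases yield $\Pi(R/2)\le\frac18\Pi(R)+CR^2$. Since $\Pi$ is bounded, iteration proves (10). ∎

**Lemma 2.3 (Inactivity of the Upper Bound near the Contact Set).** *There are $\varepsilon_1>0$ and an open set $U\Subset\mathcal I\cap\{\bar p>0\}$, possibly empty, such that on $\Omega\setminus U$,*

$$
\bar u\le b-\varepsilon_1\qquad\text{and}\qquad \alpha\bar u-\bar p=(\alpha a-\bar p)^+ .
$$

*Proof.* Suppose that $\bar p(x_0)\ge\alpha b(x_0)$ at some $x_0\in\mathcal A$. Then $[|\bar u-b|]_R\to0$ on balls centered at $x_0$. By (2), $[\Delta\bar y]_R\le-[\bar u+f]_R<0$ for all small $R$. The spherical means of $\bar y$ therefore decrease strictly from the value $0$, which is impossible.

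Hence $\{\bar p^+\ge\alpha b\}$ is a compact subset of the open set $\mathcal I\cap\{\bar p>0\}$. Let $U$ be a small neighborhood of it. On the compact set $\overline\Omega\setminus U$, the function $b-\max\{a^+,\bar p^+/\alpha\}$ is lower semicontinuous and positive. The claims follow from (3). ∎

We now construct variations that only lower the state. For these, the multiplier $\bar r$ drops out of (9).

**Lemma 2.4 (Comparison Controls).** *There are $\varepsilon_0,C>0$ with the following property. Let $\|h\|_\infty\le\varepsilon_0$ and $\bar u-h\in U_{ad}$. Let $w$ minimize*

$$
\int\big(\tfrac12|\nabla w|^2-hw\big)\quad\text{over}\quad\{w\in H_0^1(\Omega):0\le w\le\bar y\},
$$

*and put $D:=\{w>0\}\cup\{h>0\}$. Then $w\in C(\overline\Omega)$ and $\|\Delta w\|_\infty\le C$. There is a function $\mu\ge0$, vanishing outside $D$, such that*

$$
\Delta w=\mu-h1_D,\qquad \int\mu+\int_D|h|\le2\int h^+, \tag{11}
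$$

$$
\int\mu\,\bar p^+\le\int\mu\,\bar p^-+\int_D(\bar p-\alpha\bar u)h+C\int_Dh^2 . \tag{12}
$$

*Proof.* The Lewy–Stampacchia inequality for two obstacles [16] states that

$$
\min\{h,-\Delta\bar y\}\le-\Delta w\le h^+ .
$$

So $\Delta w$ is bounded, $w$ is continuous, and $\Delta w=0$ a.e. on $\{w=0\}$. One-sided variations give $-\Delta w\le h$ on $\{w>0\}$ and $-\Delta w\ge h$ on $\{w<\bar y\}$. In particular, $h\le0$ a.e. on $\{0=w<\bar y\}$.

It follows that $\mu:=\Delta w+h1_D$ is nonnegative and vanishes both outside $D$ and on $\{w<\bar y\}$. Testing $\Delta w$ with $\min\{jw,1\}$ and letting $j\to\infty$ gives $\int\Delta w\le0$. This proves (11).

Put $v:=\bar u-h1_D$, $z:=\bar y-w$ and $\zeta:=\bar\xi+\mu$. Then $v\in U_{ad}$, $z\ge0$, $\zeta\ge0$, $\zeta z=0$, and $-\Delta z=v+f+\zeta$. Hence $z=S(v)$ and $\|w\|_2^2\le C\int_Dh^2$.

Since $w$ is continuous and vanishes on $\mathcal A\cup\partial\Omega$, we have $\langle\bar r,w\rangle=0$. For small $\varepsilon_0$ the left side of (9) is nonnegative, and (12) follows from (4). ∎

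## 3 Sobolev Regularity via a Global Variation

We choose $h$ so that $w/t$ approximates $\bar p^+$, where $t$ is a small parameter. Optimality controls the error in $H^1$, while $w/t$ belongs to $H^2_{\rm loc}$. To keep $w$ away from the region where $\bar p$ is substantially negative, we raise the control wherever $\bar p$ is below a small threshold.

**Theorem 3.1 (Gain of Derivatives).** *Assume (2), $a\le0$ and $n\ge2$. Let $\bar p$ be an adjoint state of a locally optimal control, and let $\Omega'\Subset\Omega$. Then for all small $k\in\mathbb R^n$,*

$$
\int_{\Omega'}|\nabla\bar p^+(x+k)-\nabla\bar p^+(x)|^2\,dx\le C|k|^{2/3}.
$$

*If $\bar p\ge0$ in $\Omega$, the right side can be replaced by $C|k|$. In particular, $\bar p^+\in H^s_{\rm loc}(\Omega)$ for all $s<4/3$, and for all $s<3/2$ if $\bar p\ge0$.*

*Proof.* Choose $\eta\in C_c^\infty(\mathcal I\cap\{\bar p>0\})$ with $0\le\eta\le1$ and $\eta=1$ on $U$. Put

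$$
P:=(1-\eta)\bar p,\qquad G:=g+\Delta(\eta\bar p).
$$

By (5), $\eta\bar p\in H^2(\Omega)$, the function $G$ is bounded, and $G=0$ on $U$. Moreover,

$$
P^-=\bar p^-,\qquad P^+=\bar p^+-\eta\bar p,\qquad -\Delta P=G\ \text{in }\mathcal I,\qquad -\Delta P^+\le G1_{\{\bar p>0\}}\ \text{in }\Omega .
$$

It suffices to prove the estimates for $P^+$.

Let $t>0$ be small. Set $\tau:=t$ if $\bar p\ge0$, and $\tau:=\sqrt t$ otherwise. Fix a constant

$$
K>\max\{(2+\alpha)\|G\|_\infty,\ 4n(C_1+1)\},
$$

and define

$$
h:=tG-K\tau\,1_{\{\bar p\le K\tau\}} .
$$

For small $t$ we have $h=0$ on $U$. On $\{\bar p>K\tau\}\setminus U$ we have $\bar u=\bar p/\alpha\ge|h|$. On $\{\bar p\le K\tau\}$ we have $-2K\tau\le h\le-K\tau/2$. By Lemma 2.3, $\bar u-h\in U_{ad}$ for small $t$. Let $w,\mu,D$ be given by Lemma 2.4. Since $h^+\le Ct$, that lemma yields

$$
\int\mu+\int_D|h|\le Ct,\qquad \|\Delta w\|_1\le Ct,\qquad \|\Delta w\|_2^2\le Ct. \tag{13}
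$$

*Step 1: the bound $w\le t(P+\tau)^+$.* Suppose that $Z:=w-t(P+\tau)^+$ has a positive supremum $Z^*$. The function $Z$ is continuous on $\{w>0\}\subset\mathcal I$, and $Z\le w$. So the supremum is attained on a nonempty compact subset of $\{w>0\}$.

On $\{w>0\}\cap\{P>-\tau\}$ we have $\Delta Z=\mu-h+tG\ge0$. By the strong maximum principle, some maximum point $x_0$ satisfies $P(x_0)\le-\tau$, since otherwise the set of maximum points would be open. If $\bar p\ge0$, this is already a contradiction.

In the remaining case $t=\tau^2$. By (10), $\bar p^+\le C_1\tau$ on $B_\tau(x_0)$. Hence on this ball

$$
w\le Z^*+(C_1+1)\tau^3,\qquad\text{and}\qquad \Delta w\ge K\tau/2\ \text{ where }w>0 .
$$

Apply the maximum principle to $w-K\tau|x-x_0|^2/(4n)$ on $B_\tau(x_0)\cap\{w>0\}$. Since $w(x_0)=Z^*>0$, it gives

$$
\sup_{B_\tau(x_0)}w\ge Z^*+K\tau^3/(4n).
$$

This contradicts the choice of $K$.

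*Step 2: use of optimality.* By Step 1, $\bar p^-\le\tau$ on $D$. Where $h\ne0$, Lemma 2.3 and $a\le0$ give $|\bar p-\alpha\bar u|\le\bar p^-$. Also $|h|\le C\tau$. Thus (12) and (13) imply

$$
\int\mu\,\bar p^+\le Ct\tau. \tag{14}
$$

*Step 3: the error in $H^1$.* Put $e:=P^+-w/t$ and split it into

$$
e_1:=(e-K\tau)^+,\qquad e_2:=\min\{e,K\tau\}.
$$

Step 1 gives $e\ge-\tau$, so $|e_2|\le K\tau$. By (13), the total variation of the measure $\Delta e$ is bounded independently of $t$. Therefore

$$
\|\nabla e_2\|_2^2=\int\nabla e\cdot\nabla e_2\le C\tau .
$$

Next, $0\le e_1\le\bar p^+$, and $e_1$ vanishes outside $\{\bar p>K\tau\}$. On that set $h=tG$. Since $h\le0$ outside $D$, we also have $\Delta w\le\mu-h$. Hence, by (14),

$$
\|\nabla e_1\|_2^2=\int\nabla e\cdot\nabla e_1\le\int\Big(G+\frac{\mu-h}{t}\Big)e_1=\frac1t\int\mu e_1\le C\tau .
$$

*Step 4: conclusion.* We have $P^+=e+w/t$ with $\|\nabla e\|_2^2\le C\tau$. By (13) and interior elliptic regularity, the squared $H^2$-norm of $w/t$ on a neighborhood of $\overline{\Omega'}$ is at most $C/t$. Consequently

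$$
\int_{\Omega'}|\nabla P^+(x+k)-\nabla P^+(x)|^2\,dx\le C\big(\tau+|k|^2/t\big).
$$

Take $t=|k|$ if $\tau=t$, and $t=|k|^{4/3}$ if $\tau=\sqrt t$. Integrating the resulting bounds in $k$ controls the Gagliardo seminorms of $\nabla P^+$ of order less than $1/2$ and $1/3$, respectively. ∎

## 4 Pointwise Stationarity via Local Variations

We now lower the control in a ball around a contact point and raise it in the surrounding annulus. The contact point is taken as the origin.

A *profile* is a continuous radial function $\phi\ge1$ on $\overline{B_1}$. Let $\Psi\ge0$ be the radial solution of $\Delta\Psi=\phi/2$ with $\Psi(0)=0$, and let $\Psi_1$ be its value on $\partial B_1$. For $\phi\equiv1$ we have $\Psi_1=1/(4n)$. Other profiles are needed only for $n=4$. Put

$$
N(R):=\sup_{B_{2R}}\bar p^-+\big[(\alpha a-\bar p)^+\big]_{2R}.
$$

**Lemma 4.1 (Local Approximation with Small Energy).** *Let $0\in\mathcal A$, $R\le1$ and $B_{4R}\subset\Omega\setminus U$. Let $\phi$ be a profile with $\int_{B_1}\phi\le c_0$. There are $\varepsilon_2,C_2>0$ with the following property. They depend on $c_0$, but not otherwise on $\phi$, and not on $R$ or the contact point. Suppose that $\varepsilon,\lambda>0$ satisfy*

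$$
\varepsilon\max\phi\le\varepsilon_2,\qquad \lambda\sup_{B_R}\bar p^+\le\varepsilon R^2\Psi_1,\qquad \lambda\|g\|_\infty\le\varepsilon/2, \tag{15}
$$

*and put $\ell:=\alpha(\sup_{B_R}a^++\varepsilon\max\phi)$. Then there is $q\in H_0^1(B_R)$ such that*

$$
|q-(\bar p-\ell)^+|\le\frac{C_2|x|^2}{\lambda}\ \text{ in }B_R,\qquad
\|\nabla q\|_2^2\le C_2\frac{\varepsilon R^n}{\lambda}\big(\varepsilon\|\phi\|_2^2+N(R)\big). \tag{16}
$$

*Proof.* Let $\kappa:=\int_{B_1}\phi\,/\,|B_2\setminus B_1|$ and $E:=B_R\cap\{\bar p>\ell\}$. Define

$$
h:=\varepsilon\,\phi(\cdot/R)\,1_E-\varepsilon\kappa\,1_{B_{2R}\setminus B_R}.
$$

On $E$ we have $\bar u=\bar p/\alpha$ and $\bar u-h\ge a$. On the annulus, $\bar u-h\le b$ if $\varepsilon_2$ is small. So Lemma 2.4 applies and provides $w,\mu,D$.

Let $\tilde h\ge h$ be obtained by replacing $E$ with $B_R$. This function is radial, has integral zero, and has nonnegative integral over every centered ball. Therefore $-\Delta W=\tilde h$ has a radial solution $W\ge0$ that vanishes outside $B_{2R}$. Testing the variational inequality for $w$ with $\min\{w,W\}$ gives $w\le W$. Thus $D\subset B_{2R}$.

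By (11), $\int\mu\le C\varepsilon R^n$. Inequality (12) and Lemma 2.3 now give

$$
\int\mu\,\bar p^+\le C\varepsilon R^n\big(\varepsilon\|\phi\|_2^2+N(R)\big).
$$

Put $\psi:=\varepsilon R^2\Psi(\cdot/R)$ and

$$
e:=\big(\lambda(\bar p^+-\ell)-w-\psi\big)^+\quad\text{in }B_R .
$$

By (15), $0\le e\le\varepsilon R^2\Psi_1-\psi$, so $e\in H_0^1(B_R)$. The function $e$ vanishes outside $E$. On $E$ we have $\Delta w+\Delta\psi=\mu-\varepsilon\phi(\cdot/R)/2$. Using (6) and (15), we obtain

$$
\|\nabla e\|_2^2\le\int\big(\lambda\|g\|_\infty+\Delta w+\Delta\psi\big)e\le\int\mu e\le\lambda\int\mu\,\bar p^+ .
$$

Finally, (7) and the bound $\Delta\psi\le\varepsilon_2$ give

$$
|e-\lambda(\bar p-\ell)^+|\le w+\psi\le\bar y+\psi\le C|x|^2 .
$$

The function $q:=e/\lambda$ satisfies (16). ∎

**Theorem 4.2 (Pointwise Stationarity).** *Assume (2) and $2\le n\le4$. Every adjoint state $\bar p$ of a locally optimal control $\bar u$ satisfies*

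$$
\bar p(x)\le\alpha a^+(x)\qquad\text{for every }x\in\mathcal A .
$$

*The functions $(\bar p-\alpha a^+)^+$ and $(\bar u-a^+)^+$ are continuous in $\Omega$. In particular, $\bar u$ is continuous if $a\ge0$.*

*Proof.* Suppose that $0\in\mathcal A$ and $m:=\bar p(0)-\alpha a^+(0)>0$. Upper semicontinuity of $\bar p^\pm$ and the Lebesgue point property give $N(R)\to0$ as $R\to0$. They also give $\sup_{B_R}\bar p^+\le2\bar p(0)$ for small $R$.

Fix a small $\delta>0$ and put $L:=\log(1/\delta)$. For $n\le3$ take $\phi\equiv1$. For $n=4$ take $\phi(x)=2/(\delta^2+|x|^2)$, for which radial integration gives

$$
\int_{B_1}\phi\le C,\qquad \|\phi\|_2^2\le CL,\qquad \Psi_1\ge L/C .
$$

Set

$$
\rho:=\delta R,\qquad \lambda:=\frac{4C_2\rho^2}{m},\qquad \varepsilon:=\frac{8C_2\,\bar p(0)\,\delta^2}{m\Psi_1}.
$$

The number $\varepsilon$ does not depend on $R$, and $\varepsilon\max\phi\to0$ as $\delta\to0$. We may therefore assume $\varepsilon\max\phi\le\min\{\varepsilon_2,m/(4\alpha)\}$. Then (15) holds for all small $R$, and the first estimate in (16) gives

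$$
\liminf_{R\to0}\,[q]_\rho\ge m-\frac m4-\frac m4=\frac m2 .
$$

Every $q\in H_0^1(B_R)$ satisfies the capacity inequality

$$
[q]_\rho^2\le C\Lambda\rho^{2-n}\|\nabla q\|_2^2,
$$

with $\Lambda=L$ for $n=2$ and $\Lambda=1$ for $n\ge3$. Insert the second estimate in (16) and let $R\to0$. With $C$ independent of $\delta$, we obtain

$$
m^2\le C\Lambda\,\delta^{4-n}\,\|\phi\|_2^2/\Psi_1^2 .
$$

For $n=2,3,4$, the right side is at most $C\delta^2L$, $C\delta$ and $C/L$, respectively. Letting $\delta\to0$ gives a contradiction.

The function $(\bar p-\alpha a^+)^+$ is thus nonnegative, upper semicontinuous and zero on $\mathcal A$. By (5), it is continuous on $\mathcal I$. Hence it is continuous in $\Omega$. The assertions about $\bar u$ follow from (3). ∎

## 5 Hölder Continuity via Iteration over Scales

**Theorem 5.1 (Hölder Continuity).** *Assume (2), $a\le0$ and $n\in\{2,3\}$. Let $\bar p$ be an adjoint state of a locally optimal control. Then $\bar p^+\in C^{0,\theta}_{\rm loc}(\Omega)$ with $\theta=(4-n)/4$. If $\bar p\ge0$ in $\Omega$, this holds with $\theta=(4-n)/3$.*

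*Proof.* Fix a compact subset of $\Omega$ and a contact point in it, taken as the origin. The radius $R_0$ and all constants below are uniform for such points. For $R\le R_0$ put

$$
M(R):=\sup_{B_R}\bar p^++(1+\|g\|_\infty)R^2,\qquad
\omega(\rho):=\big[\,|\bar p^+-[\bar p^+]_\rho|\,\big]_\rho .
$$

By Theorem 4.2, $[\bar p^+]_\rho\to0$ as $\rho\to0$. Telescoping the means and using (8), we get

$$
M(\rho/2)\le C\sum_{j\ge0}\omega(2^{-j}\rho)+C\rho^2. \tag{17}
$$

Let $\rho=\delta R$ with $\delta\le R\le R_0$, and write $M=M(R)$ and $N=N(R)$. Apply Lemma 4.1 with

$$
\phi\equiv1,\qquad \varepsilon:=(\delta^{n+2}M)^{1/3},\qquad \lambda:=\frac{\varepsilon R^2}{4nM}.
$$

Condition (15) holds if $R_0$ is small, and $\ell=\alpha\varepsilon$. From (16) and Poincaré's inequality for $q$ on $B_\rho$,

$$
\omega(\rho)\le C\Big(\varepsilon+\frac{\delta^2M}{\varepsilon}+\big(\delta^{2-n}M(\varepsilon+N)\big)^{1/2}\Big).
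$$

Since $\delta^{2n-2}\le R^2\le M$, we have $\varepsilon\le\delta^{(4-n)/3}M^{2/3}$. Therefore

$$
\omega(\rho)\le C\,\delta^{(4-n)/3}M^{2/3}+C\big(\delta^{2-n}MN\big)^{1/2}. \tag{18}
$$

If $\bar p\ge0$, then $N=0$. Taking $R=R_0$ in (18) and using (17) gives $M(\rho)\le C\rho^{(4-n)/3}$.

In general $N\le2\sup_{B_{2R}}\bar p^-$, so (10) gives $MN\le CR^2$. Take $\delta=R=\sqrt\rho$ and $\theta=(4-n)/4$. Then (17), (18) and the monotonicity of $M$ yield

$$
M(\rho/2)\le C\rho^{2\theta/3}M(\sqrt\rho)^{2/3}+C\rho^\theta\qquad(\rho\le R_0^2).
$$

Hence the finite numbers $A_t:=\sup_{t\le\rho\le R_0}\rho^{-\theta}M(\rho)$ satisfy $A_t\le CA_t^{2/3}+C$. They stay bounded as $t\to0$. In both cases we have shown $M(\rho)\le C\rho^\theta$, with the respective exponent $\theta$.

Now let $\Omega'\Subset\Omega$ and put $d(x):=\min\{\operatorname{dist}(x,\mathcal A),d_0\}$, where $d_0>0$ is small. For $x\in\Omega'\cap\mathcal I$, the growth estimate gives $\bar p\le Cd(x)^\theta$ on $B_{d(x)}(x)$.

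Suppose that $\bar p(x)>0$. The function $Cd(x)^\theta-\bar p$ is nonnegative on this ball, has bounded Laplacian, and is at most $Cd(x)^\theta$ at the center. Harnack's inequality and the interior gradient estimate give $|\nabla\bar p(x)|\le Cd(x)^{\theta-1}$. Thus

$$
\bar p^+\le Cd^\theta\ \text{ on }\Omega',\qquad |\nabla\bar p^+|\le Cd^{\theta-1}\ \text{ a.e. on }\Omega'\cap\mathcal I .
$$

For two nearby points $x,x'$, use the first bound if $|x-x'|\ge d(x)/2$ and the second otherwise. This proves the local Hölder estimate. ∎

**Corollary 5.2 (Regularity of the Optimal Control).** *Assume (2) with constant bounds $a\le0<b$, and let $\bar u$ be locally optimal. Then $\bar u^+$ has the $H^s_{\rm loc}$-regularity of Theorem 3.1 and, for $n=2,3$, the Hölder regularity of Theorem 5.1. If $a=0$ or $y_d\ge\bar y$, the same holds for $\bar u$ itself.*

*Proof.* By (3), $\bar u^+=\min\{\bar p^+/\alpha,b\}$. Truncation preserves Hölder continuity. It also preserves $H^s_{\rm loc}$ for $0\le s<3/2$, because $v\mapsto|v|$ maps $H^s(\mathbb R^n)$ into itself in this range [4]. If $a=0$ or $y_d\ge\bar y$, then $\bar u\ge0$. ∎

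Contact sets of obstacle problems can have cusps and other singularities even for smooth data [14]. Optimality rules out some of them.

**Corollary 5.3 (Shape of Optimal Contact Sets).** *Assume (2) and $a\le0$. Let $\bar u$ be locally optimal with $\bar y<y_d$ a.e., and let $x_0\in\mathcal A$.*

*(i) If $n=2$, then near $x_0$ the set $\mathcal A$ is not contained in any sector with vertex $x_0$ and opening less than $\pi/2$.*

*(ii) If $n=3$, then near $x_0$ the set $\mathcal A$ is not contained in any circular double cone with vertex $x_0$ and aperture below a universal positive constant.*

*In particular, in both dimensions $\mathcal A$ has no isolated points.*

*Proof.* The adjoint state is nonnegative, and it is positive and superharmonic in $\mathcal I$. Suppose that the claim fails. Enlarge the sector or double cone slightly, and let $\Gamma$ be the complementary open cone.

There is a positive harmonic function $H$ on $\Gamma$ that vanishes on $\partial\Gamma$ and is homogeneous about $x_0$ of some degree $\gamma>0$. For a sector of opening $\beta<\pi/2$, we have $\gamma=\pi/(2\pi-\beta)<2/3$. For double cones, $\gamma$ tends to zero with the aperture, since points of the two-sphere have capacity zero. In either case $\gamma<(4-n)/3$.

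The maximum principle gives $\bar p\ge cH$ in $\Gamma$ near $x_0$, with $c>0$. This contradicts Theorems 4.2 and 5.1. ∎

## 6 Sharpness via Explicit Minimizers

In each example we prescribe $\bar y,\bar\xi,\bar p$ and $g$, and then put

$$
\alpha:=1,\qquad \bar u:=\bar p,\qquad f:=-\Delta\bar y-\bar\xi-\bar u,\qquad y_d:=\bar y+g,\qquad a:=\min\{0,\inf\bar p\}.
$$

The constant $b>\sup\bar p$ is chosen so large that (2) holds. If $\bar p$ contains a factor $\varepsilon\in(0,1]$, then $b$ is chosen independently of $\varepsilon$.

For a feasible triple $(v,z,\zeta)$ write $k:=v-\bar u$ and $e:=z-\bar y$. The functions $k,z,\zeta$ are uniformly bounded, and

$$
\Delta e=\bar\xi-\zeta-k,\qquad (\bar\xi-\zeta)e=\bar\xi z+\zeta\bar y\ge0. \tag{19}
$$

Kato's inequality gives $|e|\le(-\Delta)^{-1}|k|$. The expansion (9) implies

$$
J(v,z)-J(\bar u,\bar y)\ge\tfrac12\|k\|_2^2-\int\zeta\bar p-\langle\bar r,e\rangle. \tag{20}
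$$

**Example 6.1 (No Gain for the Negative Part).** Let $\Omega=(-1,1)^n$ and write $x=(x',x'')$ with $x'\in\mathbb R^2$. Put $x_j':=(2^{-j-3},0)$ and

$$
W(x'):=c\sum_{j\ge1}2^{-j}\log\frac1{|x'-x_j'|},\qquad V:=\min\{W-1,0\}.
$$

Choose $c>0$ so small that $W<1$ at the origin and on $\{|x'|\ge1/4\}$. The function $V$ is superharmonic and locally bounded, so it belongs to $H^1_{\rm loc}(\mathbb R^2)$. It vanishes near each $x_j'$, while its means around the origin tend to $V(0)<0$. Hence it has no continuous representative.

Choose nonnegative cutoff functions $\chi_1(x')$ and $\chi_2(x'')$ whose product has compact support in $\Omega$ and equals one for $|x'|,|x''|\le1/2$. Set $\bar p:=\chi_1\chi_2V\le0$. Then $\Delta\bar p\le C$.

Take $\bar y=\bar\xi=0$ and $g=-C$, so that $\bar r\le0$. By (20), $\bar u=\bar p$ is the unique global minimizer. It is discontinuous. It lies in no $H^s_{\rm loc}$ with $s>1$, since almost all of its two-dimensional slices would otherwise be continuous.

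**Example 6.2 (The Critical Dimension).** Let $\Omega=B_1$, and let $0\le\eta\in C_c^\infty(B_{1/2})$ with $\eta(0)=1$. Take

$$
\bar y=|x|^2(1-|x|^2),\qquad \bar\xi=0,\qquad \bar p=\varepsilon\eta,\qquad g=-\Delta\bar p .
$$

Then $\bar r=0$, and $\mathcal A=\{0\}$ has capacity zero. The point is therefore S-stationary, but it violates the pointwise condition. For $2\le n\le4$ it is not locally optimal, by Theorem 4.2; compare [7].

Let $n\ge5$ and put $E:=(-\Delta)^{-1}|k|$. Wherever $\zeta\bar p\ne0$, we have $z=0$ and hence $E\ge\bar y\ge\frac34|x|^2$. The Hardy–Rellich inequality gives

$$
\int\zeta\bar p\le C\varepsilon\int\frac{E^2}{|x|^4}\le C\varepsilon\|E\|_{H^2}^2\le C\varepsilon\|k\|_2^2 .
$$

By (20), $\bar u$ is the unique global minimizer for small $\varepsilon$. So the pointwise condition is not necessary for optimality when $n\ge5$.

**Theorem 6.3 (Optimality of the Exponents).** *Let $n\in\{2,3\}$ and $(4-n)/3<\gamma<1$. There are data satisfying (2), with constant bounds $0=a<b$, for which (1) has a unique global minimizer $\bar u$ with a nonnegative adjoint state, and*

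$$
\bar u\notin H^{3/2}_{\rm loc}(\Omega),\qquad \bar u\notin C^{0,\gamma'}_{\rm loc}(\Omega)\quad\text{for every }\gamma'>\gamma .
$$

*Proof.* For $0<\beta<\pi/2$, let $\mathcal C:=\{x:x_1\le-|x|\cos\beta\}$ and $d:=\operatorname{dist}(\cdot,\mathcal C)$. Let $H$ be a positive homogeneous harmonic function outside $\mathcal C$ that vanishes on $\partial\mathcal C$, extended by zero to $\mathcal C$. As $\beta$ varies, its degree ranges over $(1/2,1)$ for $n=2$ and over $(0,1)$ for $n=3$. Choose $\beta$ so that the degree is $\gamma$. Then

$$
|\nabla H|\le C|x|^{\gamma-1},\qquad H\le C|x|^{\gamma-1}d,\qquad \partial_1(d^2/2)\ge d\sin\beta. \tag{21}
$$

Let $\Omega=B_2$. Choose nonnegative cutoffs $\chi\in C_c^\infty(B_2)$ and $\eta\in C_c^\infty(B_{1/4})$, with $\chi=1$ on $B_1$ and $\eta=1$ near $0$. Take

$$
\bar y=\tfrac12\chi d^2,\qquad \bar\xi=1_{\mathcal C},\qquad \bar p=\varepsilon\eta H,\qquad g=-\varepsilon(2\nabla\eta\cdot\nabla H+H\Delta\eta).
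$$

Then $g$ is bounded and $\bar p\ge0$ is an adjoint state. The multiplier $\bar r$ is the surface measure on $\partial\mathcal C$ with density $\varepsilon\eta|\nabla H|$.

Near $0$, the control $\bar u=\bar p$ is homogeneous of degree $\gamma$, and its gradient jumps across $\partial\mathcal C$. So it has the stated lack of regularity. By (20), it is the unique global minimizer for small $\varepsilon$ once we prove, with $C$ independent of $\varepsilon$, that

$$
\int_{\partial\mathcal C\cap B_{1/4}}|\nabla H|\,z+\int_{B_{1/4}}\zeta H\le C\|k\|_2^2. \tag{22}
$$

Assume $k\ne0$. Fix $\sigma$ with $(4-n)/3<\sigma<\min\{\gamma,2-n/2\}$, and put $m(R):=\sup_{B_R}|e|$.

*Step 1: decay of $e$ toward the vertex.* For $K>0$, let $V_K$ solve $-\Delta V_K+K1_{\mathcal C}V_K=0$ in $B_1$ with boundary value $1$. As $K\to\infty$, these subharmonic functions decrease to a bounded function in $H^1_{\rm loc}(B_1)$ that vanishes on $\mathcal C$ and is harmonic elsewhere. By comparison, this limit is at most $CH$ in $B_{1/2}$.

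Since $\sigma<\gamma$, the mean value inequality allows us to choose first $\vartheta\in(0,1/4)$ and then $K$ so that $V_K\le\vartheta^\sigma/2$ on $B_\vartheta$.

By (19) and Kato's inequality, $\Delta|e|\ge1_{\mathcal C\cap\{e\ne0\}}-|k|$. Suppose that $R\le1$ and $m(R)\le m_0\le R^2/K$, with $m_0>0$. Then $V:=|e(R\,\cdot)|/m_0$ satisfies $V\le1$ and

$$
-\Delta V+K1_{\mathcal C}V\le R^2|k(R\,\cdot)|/m_0\quad\text{in }B_1 .
$$

Compare $V$ with $V_K$ and use the $L^2$–$L^\infty$ estimate, valid for $n\le3$. This gives

$$
m(\vartheta R)\le\tfrac12\vartheta^\sigma m_0+CR^{2-n/2}\|k\|_2 .
$$

Also $m(1)\le C\|k\|_2$. Choose a large constant $A$, and define $\rho$ by $\rho^{2-\sigma}=KA\|k\|_2$. If $\rho\ge1/4$, then $\|k\|_2$ is bounded below and (22) is trivial. Otherwise we iterate the last estimate over $R=\vartheta^j\ge\rho$, with $m_0=A\|k\|_2R^\sigma$. The result is

$$
m(R)\le C\|k\|_2R^\sigma\qquad(\rho\le R\le1). \tag{23}
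$$

*Step 2: an estimate at each scale.* Let $\rho\le R\le1/4$. Test (19) with $e$ times the square of a cutoff function. By (23) and $\sigma<2-n/2$,

$$
\int_{B_{2R}}\big(|\nabla e|^2+\bar\xi z\big)\le C\|k\|_2^2R^{n-2+2\sigma}. \tag{24}
$$

Now take $\varphi\in C_c^\infty(B_{2R})$ with $0\le\varphi\le1$, $\varphi=1$ on $B_R$ and $|\nabla\varphi|\le C/R$. Since $\zeta\nabla z=\bar\xi\nabla\bar y=0$, testing (19) with $\varphi\,\partial_1e$ gives the Rellich identity

$$
\int\varphi\,(\bar\xi\,\partial_1z+\zeta\,\partial_1\bar y)
=\int\Big(\tfrac12|\nabla e|^2\partial_1\varphi-\partial_1e\,\nabla e\cdot\nabla\varphi+\varphi k\,\partial_1e\Big).
$$

The first term on the left equals $\sin\beta\int_{\partial\mathcal C}\varphi z-\int\bar\xi z\,\partial_1\varphi$. Hence (21) and (24) yield

$$
\int_{\partial\mathcal C\cap B_R}z+\int_{B_R}\zeta d\le C\|k\|_2^2R^{n-3+2\sigma}.
$$

*Step 3: summation.* By (21) and Step 2, a dyadic shell $B_R\setminus B_{R/2}$ with $\rho\le R\le1/4$ contributes at most $C\|k\|_2^2R^{\gamma+2\sigma+n-4}$ to (22). The exponent is positive, so these contributions sum to at most $C\|k\|_2^2$.

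On $B_\rho$ we have $z\le C\rho^2$ by (23), and $\zeta$ is bounded. This ball therefore contributes at most

$$
C\rho^{\gamma+n}\le C\rho^{4-2\sigma}\le C\|k\|_2^2 .
$$

This proves (22). ∎

## 7 Conclusions and Comparisons

The derivation methods compared in [10] all lead to conditions of first order, with S-stationarity as the most selective. The comparison controls of Lemma 2.4 also keep the quadratic term of the expansion (9). This has two consequences.

The first concerns selectivity. For $2\le n\le4$, contact sets of capacity zero matter, and the pointwise condition discards points that S-stationarity accepts. For $n\ge5$ it is no longer a necessary condition.

The second concerns regularity, which turns out to be one-sided. The negative part of an optimal control need have no more derivatives than its stationarity system shows. For constant bounds $a\le0<b$ satisfying (2), the positive part gains derivatives in every dimension and is Hölder continuous for $n=2,3$, although the data are only bounded and measurable. When the target lies above the optimal state, the control belongs to $H^s_{\rm loc}$ for all $s<3/2$. This is the range allowed by a gradient jump across a smooth free boundary.

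Several questions remain open. We do not know the optimal exponents when $\bar p$ changes sign. For positive lower bounds we have proved continuity but no rate. We have also not treated operators other than the Laplacian, or upper bounds that violate (2).
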